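\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,float}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tw}{\widetilde w}
\newcommand{\tW}{\widetilde W}
\newcommand{\hI}{\widehat I}

\title{Nearly Optimal and Time-Efficient Clustering with a Faulty Oracle\\ on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In signed edge prediction and in entity resolution, often only certain pairs of items can be compared. We study clustering with a faulty oracle under this restriction. There are $n$ items, assigned uniformly at random to $k$ clusters. Same-cluster queries may be asked along the edges of a given network, and each answer is correct with probability $\frac{1+\delta}{2}$. For the complete network, Peng and Zhang [COLT 2021] gave a polynomial time algorithm with nearly optimal dependence on $\delta$. On that network, efficient algorithms are conjectured to need $\delta^2$ about $k$ times larger than inefficient ones. It has been unclear how large this gap can be on other networks.

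We show that no network is much worse than the complete one. Fix $\eps>0$ and let $\Lambda=k^{\eps}\,\mathrm{polylog}(n)$. We give a polynomial time algorithm that, on \emph{every} network and for \emph{every} pair of items, is as accurate (up to an additive $1/n$) as a computationally unbounded algorithm can be with $k\Lambda$ clusters and squared bias $\delta^2/(k\Lambda)$. Under the conjecture above, the factor $k$ in the squared bias cannot be replaced by a smaller power of $k$. For two clusters, the only loss is a factor $O(\log^2 n)$ in $\delta$. For every constant $k$, the algorithm makes $n\,\mathrm{polylog}(n)/\delta^2$ non-adaptive queries. Our analysis rests on a connection to site--bond percolation.
\end{abstract}

\section{Introduction}

Mazumdar and Saha \cite{MS17} introduced a clean model for recovering a hidden partition from unreliable pairwise comparisons. We consider the version of their model in which the available comparisons form an arbitrary network.

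\paragraph{Model} We are given a loopless multigraph $G=(V,E)$ on $n$ vertices, called the \emph{network}, an integer $k\ge2$, and a \emph{bias} $\delta\in(0,1]$. Each vertex $v$ has a hidden label $x_v\in[k]$, and the label classes are the clusters. Unless stated otherwise, the labels are independent and uniform. Put
\[
I_{uv}=\mathbf 1[x_u=x_v],\qquad \tau(u,v)=2I_{uv}-1 .
\]
A query to an edge $e$ with endpoints $u,v$ returns
\[
Y_e=\tau(u,v)\,\eta_e ,
\]
where the $\eta_e\in\{\pm1\}$ are independent with mean $\delta$. The noise is persistent, so nothing is gained by querying an edge twice.

A general network may determine some of the relations $I_{uv}$, give partial information on others, and reveal nothing about the rest. We therefore measure performance pair by pair. The \emph{accuracy} of an estimate $\hI_{uv}$ is
\[
1-\frac{\E[(\hI_{uv}-I_{uv})^2]}{\mathrm{Var}(I_{uv})}.
\]
It equals $0$ for the trivial estimate $1/k$, and $1$ for an estimate that is always right. Let $\opt_{k,\delta}(u,v)$ be the accuracy of the posterior mean $\E[I_{uv}\mid (Y_e)_{e\in E}]$. No algorithm does better, whatever its running time and number of queries.

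\paragraph{Motivations} In a social network, a sign can be observed only where two users have interacted \cite{CGVZ12}. In entity resolution, candidate pairs are usually filtered before they are shown to workers. Restricted comparisons also appear in correlation clustering with partial information \cite{MMV15} and in structured prediction \cite{GRSY15}. In none of these settings does the algorithm choose the network.

A second motivation comes from the stochastic block model, which is the case of the complete network. Up to logarithmic factors, the clusters are then determined by the answers once $\delta^2n\ge k$, while polynomial time algorithms are believed to require the Kesten--Stigum condition $\delta^2n\ge k^2$ \cite{DKMZ11,LG24}. One might expect a carefully designed network to produce a much wider gap. Indeed, maximum likelihood estimation is NP-hard in the worst case already for two clusters.

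\paragraph{State-of-the-art} For the complete network, Mazumdar and Saha \cite{MS17} proved that $\Omega(nk/\delta^2)$ queries are necessary. Following \cite{MS17,LMT20}, Peng and Zhang \cite{PZ21} gave a polynomial time algorithm that recovers all clusters of size $\Omega(k^4\log n/\delta^2)$, and whose query complexity is nearly optimal for constant $k$. Their bounds were improved in \cite{XH22,MPZ23}.

For other networks, the efficient recovery algorithms that we know of need additional structure. Examples are a spectral gap or expansion inside the clusters \cite{ABBS14,MMV15}, a grid \cite{AMMSS18}, or side information on the vertices together with planarity or a suitable decomposition \cite{GRSY15,FRS18}. Two kinds of statistical results apply to all networks. Chen, Suh and Goldsmith \cite{CSG16} gave cut conditions under which maximum likelihood recovers all labels from noisy differences. Abbe and Boix-Adser\`a \cite{AB20} and Polyanskiy and Wu \cite{PW20} bounded the information about a single pair by a percolation probability. Neither kind provides an efficient algorithm. This leads to the following question.

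\begin{quote}
\emph{Can one time-efficient algorithm nearly match the best possible accuracy on every network, for every pair and for all $0<\delta\le1$?}
\end{quote}

\subsection{Our results}

We answer the question by comparing our algorithm with the optimal estimator for a somewhat harder instance on the same network. Throughout, logarithms are natural, $n$ is larger than a suitable constant, $N=n+|E|$, and arithmetic operations have unit cost.

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1]$. For $2\le k\le n$, let
\[
\Lambda=2\cdot10^8\,k^{\eps}\log^{18}n,\qquad K=\lceil k\Lambda\rceil,\qquad \beta^2=\frac{\delta^2}{k\Lambda}.
\]
There is a randomized algorithm that runs in time $N^{O(1/\eps)}$, makes at most $nK/\beta^2$ non-adaptive queries, and outputs estimates $\hI_{uv}$ for all pairs $u\neq v$, such that on every network:
\begin{enumerate}
\item each $\hI_{uv}$ has accuracy at least $\opt_{K,\beta}(u,v)-1/n$;
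\item with probability at least $1-n^{-3}$, we have $\hI_{uv}=I_{uv}$ for all pairs with $\opt_{K,\beta}(u,v)\ge1/\log n$.
\end{enumerate}
\end{theorem}

For constant $k$, all the losses are polylogarithmic, and the number of queries is within a polylogarithmic factor of the lower bound of \cite{MS17} for the complete network. For two clusters we prove more: the benchmark also has two clusters, and the partition need not be random.

\begin{theorem}\label{thm:two}
For $k=2$, there is a polynomial time algorithm that satisfies the query bound and both conclusions of Theorem~\ref{thm:main} with
\[
K=2,\qquad \beta=\frac{\delta}{10^4\log^2n}.
\]
Moreover, the second conclusion holds for every fixed partition into two clusters.
\end{theorem}

Thus, with two clusters, no network has more than a polylogarithmic gap between the bias needed statistically and the bias needed computationally. Table~\ref{tb:comparison} lists the closest earlier results.

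\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{network} & \textbf{\# clusters} & \textbf{guarantee} & \textbf{time-efficient?} & \textbf{reference}\\
\hline
complete & $k$ & all large clusters & \textbf{Yes} & \cite{PZ21,XH22,MPZ23}\\ \hline
regular expander & $2$ & all labels, if the degree is large & \textbf{Yes} & \cite{ABBS14}\\ \hline
arbitrary & $2$ & all labels, if all cuts are large & \textbf{No} & \cite{CSG16}\\ \hline
arbitrary & $2$ & impossibility for a given pair & -- & \cite{AB20,PW20}\\ \hline\hline
arbitrary & $2$ & $\opt_{2,\beta}-1/n$ for every pair & \textbf{Yes} & \textbf{Theorem \ref{thm:two}}\\ \hline
arbitrary & $k$ & $\opt_{K,\beta}-1/n$ for every pair & \textbf{Yes} & \textbf{Theorem \ref{thm:main}}\\ \hline
\end{tabular}
\caption{Recovery from noisy same-cluster answers on different networks.}\label{tb:comparison}
\end{table}

The algorithm and the benchmark are linked through the following quantity.

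\begin{definition}
Declare each vertex open with probability $q$ and each edge open with probability $p$, all independently. A path is \emph{open} if its edges and its interior vertices are open. Let $\Phi^G_{q,p}(u,v)$ be the probability that $G$ contains an open path from $u$ to $v$.
\end{definition}

\begin{proposition}\label{prop:info}
For all $K\ge2$ and $\beta\in(0,1]$, we have $\opt_{K,\beta}(u,v)\le 2\,\Phi^G_{2/K,\beta^2}(u,v)$.
\end{proposition}

This is a short consequence of the theorem of \cite{AB20}; see Appendix~\ref{app:info}. Our contribution is the algorithmic direction. The proofs show that both theorems also hold with $\Phi^G_{2/K,\beta^2}$ in place of $\opt_{K,\beta}$.

The theorems apply to networks with no dense part at all. For example, take two complete $d$-ary trees of equal depth and identify corresponding leaves. Every subgraph has a vertex of degree at most two. By induction on the depth, the two roots have $\Phi^G_{1,p}\ge\frac12$ whenever $dp^2\ge2$. So for $k=2$, their relation is recovered as soon as $d\ge 2/\beta^4$.

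\subsection{Earlier approaches and an outline of our algorithms}

The algorithms of \cite{MS17,LMT20,PZ21} cluster a small sample and then compare every other vertex with it. In a general network, most vertices have no edge to the sample. A more flexible tool is to multiply the answers along a path from $a$ to $b$, and to average over many paths. This was done for the faulty oracle in \cite{MT16}, for block models in \cite{Mas14,MNS18,HS17}, and for grids in \cite{AMMSS18}. The average is reliable only if two random paths seldom overlap, and those works deduce this from the randomness or the geometry of their graphs. In general it is false. If $u$ and $v$ are joined by a long chain of bundles of parallel edges, then the average over $u$--$v$ paths is useless, although a majority vote in each bundle may succeed.

\paragraph{Our approach.} We let the network decide which pair is estimated next. Arrange the vertices in layers at random, and call a pair \emph{heavy} if it is joined by many paths that cross the layers in order. Our first observation is that for a heavy pair whose layers are as close as possible, the paths automatically have small overlaps. Otherwise some portion of them would exhibit a closer heavy pair. (An extremal choice is used in a similar way to obtain spread set systems in \cite{ALWZ21}.) So the relation of this pair can be computed with high probability. With two clusters we then contract the pair and repeat. When no heavy pair is left, a union bound over paths shows that percolation is unlikely to connect any two remaining vertices. Section~\ref{sec:two} gives the details.

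With more clusters, the knowledge that $x_a\ne x_b$ does not allow a contraction. We instead join $a$ and $b$ by a noiseless edge, and from then on use only paths that have no such edge as a chord. The difficulty is to sum over chordless paths of nearly logarithmic length in polynomial time. Our second observation is that any highly connected graph of noiseless edges can be completed to a clique without further queries. After this is done, the noiseless edges consist of a few cliques and a few other edges per vertex, in a suitable ordering. Chords can then be removed by random sampling. Section~\ref{sec:general} gives the details.

In both cases, the sequence of pairs is chosen before any query is made. Hence the same answers can be reused in every step.

\subsection{On the dependency on the number of clusters}

Suppose that Theorem~\ref{thm:main} held with $\beta^2=\delta^2/(k^{1-c}\Lambda)$, for some $c\in(0,1)$ and $\eps<c/4$. Take the complete network with $\delta=1/k$ and with $n$ a large constant times $K\log n/\beta^2$. The benchmark instance can be solved by the inefficient algorithm of \cite{MS17}. We would therefore recover $k\le\sqrt n$ clusters in polynomial time with $\delta^2n/k^2=k^{-\Omega(1)}$. This is conjectured to be impossible, and low-degree polynomials provably fail in this range \cite{LG24}. So the factor $k$ appears to be necessary.

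A logarithmic loss in $K$ is needed for the second conclusion when $k\ge3$. Join $u$ and $v$ to $K$ common neighbors by bundles so thick that they are effectively noiseless. Then $\opt_{K,\beta}(u,v)=\Omega(1)$. With $k$ clusters, all bundles report ``different'' with probability at least $(1-2/k)^K$, whatever $I_{uv}$ is. An error probability of $n^{-3}$ thus forces $K=\Omega(k\log n)$.

Some assumption on the partition is also natural for $k\ge3$. If $\delta=1$ and the partition is a proper coloring of $G$, then every answer is $-1$, and recovery amounts to coloring the graph.

We have not optimized the logarithms. On the complete network, the adaptive algorithms of \cite{PZ21,XH22,MPZ23} use fewer queries for large $n$ and allow arbitrary partitions. We leave open whether the first conclusion of Theorem~\ref{thm:two} can be achieved in polynomial time with $\beta=\Omega(\delta)$.

\section{Two Subroutines}\label{sec:sub}

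Our algorithms maintain a set $F\subseteq E$ of edges to be queried and a set of \emph{settled} pairs. Both are chosen independently of the labels and the noise. In this section they are fixed, and we assume that the true value $I_{uv}$ is available for each settled pair. Given a parameter $\sigma\le1/(100\log n)$, put
\[
B=10^6\log^2n,\qquad L=\left\lceil\frac{2\log n}{\log(1/\sigma)}\right\rceil+2 .
\]
Then $L+1\le\log n$, $\sigma^{L-1}\le\sigma/n^2$ and $\sigma^{-L}\le n^2\sigma^{-3}$.

A path has distinct vertices and at least one edge. Paths that use different parallel edges are different. The subroutines operate on a \emph{working graph} $H$ in one of two modes. For each mode we specify the \emph{admissible} paths, the \emph{elements} of a path, two numbers $q,p$, and a statistic $X_\gamma$ for each path $\gamma$ with $\ell$ edges.

\paragraph{Sign mode ($k=2$).} The settled pairs form an equivalence relation, and $H$ has one representative from each class. Write $\bar v$ for the representative of $v$. An edge $e=uv$ of $F$ between different classes becomes a \emph{noisy} edge between $\bar u$ and $\bar v$. Its answer is multiplied by the known signs $\tau(u,\bar u)\tau(v,\bar v)$, so that it becomes $Y_e=\tau(\bar u,\bar v)\eta_e$. An estimate for $(\bar u,\bar v)$ gives an equally good one for $(u,v)$, and we identify these pairs. All paths are admissible, and the elements of a path are its edges. We set
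\[
q=1,\qquad p=\frac{\delta^2}{B},\qquad X_\gamma=\frac12\Big(1+\prod_{e\in\gamma}\frac{Y_e}{\delta}\Big).
\]

\paragraph{General mode.} The vertex set of $H$ is $V$. Each settled pair is joined by one \emph{exact} edge. The \emph{noisy} edges are the edges of $F$ whose endpoints form an unsettled pair. A path is admissible if no two non-consecutive vertices on it form a settled pair. Its elements are its noisy edges and its interior vertices. Let $D_e=\frac12(1+Y_e/\delta)$ for a noisy edge, and $D_e=I_{uv}$ for an exact edge $e=uv$. We set
\[
q=\frac1{kB},\qquad p=\frac{\delta^2}{kB},\qquad X_\gamma=k^{\ell-1}\prod_{e\in\gamma}D_e .
\]

\medskip
In both modes, subpaths of admissible paths are admissible. The \emph{weight} of a path with $\ell$ edges, $j$ of them noisy, is $w(\gamma)=q^{\ell-1}p^j$. The \emph{cost} of a set $T$ of elements, consisting of $s$ vertices and $j$ edges, is
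\[
c(T)=(Bq)^{-s}(Bp)^{-j}.
\]
So $c(T)=\delta^{-2j}$ in the sign mode, where $s=0$, and $c(T)=k^s(k/\delta^2)^j$ in the general mode. In particular, $c$ is monotone under inclusion and $c(\emptyset)=1$.

\subsection{Estimating a pair by averaging over paths}

We first bound the joint moments of the statistics in terms of overlaps.

\begin{lemma}\label{lem:moments}
Let $\gamma_1,\dots,\gamma_m$ be paths from $a$ to $b$ with $\ell$ edges each. Let $T_i$ be the set of elements of $\gamma_i$ that occur in one of $\gamma_1,\dots,\gamma_{i-1}$. Conditionally on $x_a,x_b$, the following hold.
\begin{enumerate}
\item Each $X_{\gamma_i}$ has mean $I_{ab}$. If $\gamma_i$ shares no element with the other paths, then $X_{\gamma_i}$ is independent of their statistics.
\item $|\E\prod_iX_{\gamma_i}|\le\prod_ic(T_i)$.
\item The covariance of $X_{\gamma_1}$ and $X_{\gamma_2}$, averaged over $x_a,x_b$, is at most $c(T_2)/k$.
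\end{enumerate}
In the sign mode, these statements hold conditionally on all the labels.
\end{lemma}

\begin{proof}
Let $t_e$ be the number of paths that use the noisy edge $e$, and let $M=\{e:t_e\ge2\}$. Let $s$ and $j$ be the total numbers of vertices and of edges in $T_1,\dots,T_m$, counted with repetition. Then $j=\sum_{e\in M}(t_e-1)$, and so
\begin{equation}\label{eq:mult}
|M|\le j,\qquad \prod_{e\in M}\delta^{-t_e}\le\delta^{-2j}.
\end{equation}

In the sign mode, $X_\gamma=\frac12(1+\tau(a,b)R_\gamma)$, where $R_\gamma=\prod_{e\in\gamma}\eta_e/\delta$. This gives the first item. By \eqref{eq:mult}, the product of any subcollection of the $R_{\gamma_i}$ has expectation in $[0,\delta^{-2j}]$. Expanding $\prod_iX_{\gamma_i}$ gives the second item. The covariance in the third item is at most $\frac14\E[R_{\gamma_1}R_{\gamma_2}]\le c(T_2)/4$.

In the general mode, the variables $D_e$ are independent given all the labels. The mean of $D_e$ is then the indicator that $e$ is monochromatic, and $|D_e|\le1/\delta$. Given $x_a,x_b$, a path is monochromatic with probability $k^{-(\ell-1)}I_{ab}$, and its statistic depends only on the labels and the noise attached to its elements. This gives the first item.

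The union of the paths is connected, and it has $n_0=m(\ell-1)-s$ vertices other than $a,b$. Delete the edges of $M$ from it. Given all the labels, $\E\prod_iX_{\gamma_i}$ vanishes unless every remaining component is monochromatic. In that case its absolute value is at most $k^{m(\ell-1)}\delta^{-2j}$, by \eqref{eq:mult}. At most $|M|\le j$ components do not contain $a$. So, given $x_a$, at most $k^j$ labelings of the union make every component monochromatic. Given $x_a$ and $x_b$, this event has probability at most $k^{j-n_0}$. We obtain the bound $k^{s+j}\delta^{-2j}=\prod_ic(T_i)$.

If $x_b$ is also random, the probability is at most $k^{j-n_0-1}$. Hence $\E[X_{\gamma_1}X_{\gamma_2}]\le c(T_2)/k$. The conditional means are non-negative, so the third item follows.
\end{proof}

\begin{definition}
A \emph{layering} assigns a level $f(v)\in\{0,\dots,L\}$ to some of the vertices of $H$. A path is \emph{ascending} if the level increases by one at each step. Let $\Gamma(a,b)$ be the set of admissible ascending paths from $a$ to $b$. The \emph{span} of $(a,b)$ is $f(b)-f(a)$.

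Each layering comes with approximate weights $\tw$. They are \emph{valid} if $w(\gamma)/2\le\tw(\gamma)\le2w(\gamma)$ for all admissible ascending paths. Put $\tW(a,b)=\sum_{\gamma\in\Gamma(a,b)}\tw(\gamma)$. An unsettled pair is \emph{heavy} if $\tW(a,b)>2$. An unsettled pair is \emph{regular} if $\tW(a,b)>0$ and no pair of smaller span is heavy.
\end{definition}

\begin{algorithm}[H]
\caption{\textsc{PathAverage}$(a,b)$: estimate $I_{ab}$ from a given layering}
\begin{algorithmic}[1]
\STATE Let $\mu(\gamma)=\tw(\gamma)/\tW(a,b)$ for $\gamma\in\Gamma(a,b)$
\RETURN $Z=\sum_{\gamma\in\Gamma(a,b)}\mu(\gamma)X_\gamma$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:average}
Suppose that the weights are valid and that $(a,b)$ is regular.
\begin{enumerate}
\item We have $\E[Z\mid x_a,x_b]=I_{ab}$ and $\E[(Z-I_{ab})^2]\le 1/(k\tW(a,b))$.
\item If $(a,b)$ is also heavy, then $\Pr[|Z-I_{ab}|\ge\frac12]\le n^{-6}$. In the sign mode, this holds for every fixed partition.
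\end{enumerate}
\end{lemma}

\begin{proof}
We claim that for every non-empty set $T$ of elements,
\begin{equation}\label{eq:spread}
c(T)\cdot\Pr_{\gamma\sim\mu}[\text{all members of $T$ are elements of }\gamma]\le\frac{2}{\tW(a,b)}\Big(\frac{64}{B}\Big)^{|T|}.
\end{equation}
Let $T$ have $s$ vertices and $j$ edges, and assume that some path of $\Gamma(a,b)$ contains it. Let $S$ be the set of vertices other than $a,b$ that belong to $T$ or to an edge of $T$. Then $s\le|S|\le2|T|$. If $S$ is empty, then $T$ is a single edge from $a$ to $b$, and the only path containing it has weight $p$.

Otherwise, cut each path containing $T$ at the vertices of $S$. The order of these vertices is determined by their levels. We get $|S|+1$ segments, and the weight of the path is $q^{|S|}$ times the product of their weights. Of these segments, $j$ are the prescribed edges of $T$, each of weight $p$. Every other segment ranges over a subset of $\Gamma(y,z)$, for a fixed pair $(y,z)$ of smaller span. If $(y,z)$ is unsettled, then it is not heavy, so $\Gamma(y,z)$ has total weight at most $4$. If it is settled, then its only admissible path is the exact edge, of weight $1$.

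In all cases, the paths containing $T$ have total weight at most $4^{|S|+1}q^{|S|}p^j\le64^{|T|}q^sp^j$. Since $\tw\le2w$ and $c(T)q^sp^j=B^{-|T|}$, this proves \eqref{eq:spread}.

The formula for the mean follows from Lemma~\ref{lem:moments}. A path has at most $2L$ elements, and paths with no common element are conditionally uncorrelated. The third item of Lemma~\ref{lem:moments} and \eqref{eq:spread} therefore give
\[
\E[(Z-I_{ab})^2]\le\frac{2}{k\tW(a,b)}\left(\Big(1+\frac{64}{B}\Big)^{2L}-1\right)\le\frac1{k\tW(a,b)} .
\]

Now let $(a,b)$ be heavy. Condition on $x_a,x_b$, or on all the labels in the sign mode. Take an even integer $m\in[6\log n,7\log n]$, and draw $\gamma_1,\dots,\gamma_m$ independently from $\mu$. Then $\E[(Z-I_{ab})^m]$ is the average over these paths of
\begin{equation}\label{eq:term}
\E\prod_{i=1}^m(X_{\gamma_i}-I_{ab}).
\end{equation}
Expand the product and apply Lemma~\ref{lem:moments} to each subsequence. Passing to a subsequence only shrinks the sets $T_i$, so \eqref{eq:term} is at most $2^m\prod_ic(T_i)$.

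Moreover, \eqref{eq:term} vanishes unless every path shares an element with another path. An element that lies on $t\ge2$ paths contributes $t-1\ge t/2$ to $\sum_i|T_i|$. So every non-zero term has $\sum_i|T_i|\ge m/2$, and
\[
\E[(Z-I_{ab})^m]\le 2^m\,900^{-m/2}\;\E_{\gamma_1,\dots,\gamma_m}\prod_{i=1}^m900^{|T_i|}c(T_i).
\]
The paths before $\gamma_i$ have at most $2Lm\le14\log^2n$ elements in total. By \eqref{eq:spread} and $\tW(a,b)>2$,
\[
\E\big[900^{|T_i|}c(T_i)\mid\gamma_1,\dots,\gamma_{i-1}\big]\le\Big(1+\frac{900\cdot64}{B}\Big)^{14\log^2n}\le e .
\]
Hence $\E[(Z-I_{ab})^m]\le(2e/30)^m$. By Markov's inequality, $|Z-I_{ab}|\ge\frac12$ has probability at most $(4e/30)^m\le e^{-m}\le n^{-6}$.
\end{proof}

\subsection{Searching for a heavy pair}

The second subroutine either finds a pair to which Lemma~\ref{lem:average} applies, or shows that percolation rarely connects an unsettled pair. It makes no queries. It needs a source of random layerings, which we construct separately for each mode.

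\begin{definition}
A \emph{sampler of rate $\theta\in(0,1]$} takes distinct vertices $a,b$ of $H$ and a length $\ell\le L$. It outputs a layering with approximate weights such that:
\begin{itemize}
\item each admissible path from $a$ to $b$ with $\ell$ edges is ascending with probability at least $\theta^{\ell-1}$;
\item the weights are valid with probability $1-e^{-\Omega(N)}$.
\end{itemize}
We also require that $\theta^{-L}$ is polynomial in $n$, and that sampling, computing $\tW$, and evaluating \textsc{PathAverage} take polynomial time.
\end{definition}

\begin{algorithm}[H]
\caption{\textsc{Search}$(H)$: look for a heavy regular pair}
\begin{algorithmic}[1]
\STATE For each triple $(a,b,\ell)$, run the sampler $\lceil N\theta^{-L}\rceil$ times
\IF{some layering has a heavy pair}
\RETURN that layering, with a heavy pair of smallest span in it
\ENDIF
\STATE For each pair $(a,b)$, let $\omega(a,b)$ be the largest value of $\tW(a,b)$ among the layerings
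\RETURN \textbf{None}
\end{algorithmic}
\end{algorithm}

Let $W_\ell(a,b)$ be the total weight of the admissible paths from $a$ to $b$ with $\ell$ edges. Call a run of \textsc{Search} \emph{good} if all its weights are valid and, for every triple $(a,b,\ell)$, in some layering the ascending paths carry at least a fraction $\theta^{\ell-1}/2$ of $W_\ell(a,b)$. For a single layering this fraction lies in $[0,1]$ and has mean at least $\theta^{\ell-1}$. So it reaches $\theta^{\ell-1}/2$ with probability at least $\theta^{\ell-1}/2$. By a union bound, a run is good with probability $1-e^{-\Omega(N)}$.

We will choose the parameters so that\begin{equation}\label{eq:param}
\begin{aligned}
&K=2\ \text{ and }\ \beta^2\le\theta\sigma p &&\text{in the sign mode,}\\
&2/K\le\theta\sigma q\ \text{ and }\ \beta^2\le\sigma p &&\text{in the general mode.}
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:search}
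Assume \eqref{eq:param}, and suppose that a good run returns \textbf{None}. Let $G'$ be a subgraph of $G$ in which every edge belongs to $F$ or joins a settled pair. Then every unsettled pair $(u,v)$ satisfies
\[
\Phi^{G'}_{2/K,\beta^2}(u,v)\le12\sigma\,\omega(u,v)+8\sigma/n\le32\sigma .
\]
\end{lemma}

\begin{proof}
Since the run is good and finds no heavy pair, all triples satisfy
\begin{equation}\label{eq:W}
\theta^{\ell-1}W_\ell(a,b)\le4\,\omega(a,b)\le8 .
\end{equation}
Regard exact edges as always open. An open path from $u$ to $v$ in $G'$ yields an open path between the corresponding vertices of $H$. A shortest such path is admissible, since an exact chord would shorten it. It is not a single exact edge, because $(u,v)$ is unsettled.

By \eqref{eq:param}, any path $\gamma$ with $\ell$ edges, other than a single exact edge, is open with probability at most $w(\gamma)\theta^{\ell-1}\sigma^{\max(\ell-1,1)}$. By \eqref{eq:W}, the admissible $u$--$v$ paths with at most $L$ edges contribute at most
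\[
4\,\omega(u,v)\sum_{\ell\ge1}\sigma^{\max(\ell-1,1)}\le12\sigma\,\omega(u,v).
\]
A longer open admissible path begins with an open admissible path that has exactly $L$ edges. Summing over the last vertex of this initial part, the probability of such a path is at most $8n\sigma^{L-1}\le8\sigma/n$.
\end{proof}

\section{Clustering Instances with Two Clusters}\label{sec:two}

We now combine the subroutines in the sign mode, with $\sigma=1/(100\log n)$ and $\theta=1/\log n$.

The sampler is a form of color-coding \cite{AYZ95}. Given $(a,b,\ell)$, it puts $a$ at level $0$ and $b$ at level $\ell$. If $\ell\ge2$, every other vertex gets an independent uniform level in $\{1,\dots,\ell-1\}$. A given path from $a$ to $b$ with $\ell$ edges is then ascending with probability at least $\theta^{\ell-1}$. We take $\tw=w$. A sum over ascending paths of a product of edge values is an entry of a product of at most $L$ matrices, so it can be computed in polynomial time. Also $\theta^{-L}\le\sigma^{-L}\le n^2\sigma^{-3}$. This is therefore a sampler of rate $\theta$. The parameters of Theorem~\ref{thm:two} satisfy \eqref{eq:param}, because $\theta\sigma p=\delta^2/(10^8\log^4n)$.

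\begin{algorithm}[H]
\caption{\textsc{NetworkClustering}$(G,k,\delta)$: plan, query and decode}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $F=\emptyset$, with no pair settled
\FOR{each edge $e\in E$ whose endpoints are unsettled when its turn comes}
\STATE Add $e$ to $F$
\WHILE{\textsc{Search}$(H)$ returns a pair $(a,b)$}
\STATE Record $(a,b)$ together with $H$, the layering and its weights
\STATE Declare $(a,b)$ settled (in the sign mode, merge the two classes) and update $H$
\ENDWHILE
\ENDFOR
\STATE If $|F|>nK/\beta^2$, output $1/k$ for all pairs and stop; otherwise query all edges of $F$
\FOR{each recorded pair $(a,b)$, in order}
\STATE Compute $Z=\textsc{PathAverage}(a,b)$, using the earlier estimates as the values of settled pairs
\STATE Let $\hI_{ab}=\mathbf 1[Z\ge\frac12]$ (in the sign mode, this determines all estimates in the merged class)
\ENDFOR
\FOR{each unsettled pair $(u,v)$}
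\STATE Take $\omega=\omega(u,v)$ from the last run of \textsc{Search}, and let $t=\omega/(\omega+2)$
\STATE If $\omega>0$, compute $Z=\textsc{PathAverage}(u,v)$ in a layering that attains $\omega$; otherwise let $Z=0$
\STATE Let $\hI_{uv}$ be the point of $[0,1]$ nearest to $\frac1k+t(Z-\frac1k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We assume $E\neq\emptyset$, as otherwise there is nothing to prove. We keep $k$ and $K$ as symbols in the proof, so that it also applies in the general mode.

\begin{proof}[Proof of Theorem \ref{thm:two}]
Every run of \textsc{Search} either settles a new pair or ends the turn of an edge. So there are at most $n^2+|E|$ runs, and the running time is polynomial. All runs are good with probability at least $1-n^{-4}$. Fix an outcome of the first loop for which this holds. It is independent of the labels and the noise.

\emph{Number of queries.} We use a counting argument in the spirit of the sampling lemma of \cite{KKT95}. Run percolation on $(V,F)$ with parameters $2/K$ and $\beta^2$. Call an edge $e=ab$ of $F$ \emph{new} if $a$, $b$ and $e$ are open and the edges added before $e$ contain no open path from $a$ to $b$. The pair $(a,b)$ was unsettled when $e$ was added. By Lemma~\ref{lem:search}, such a path exists with probability at most $32\sigma\le\frac12$, and this event is independent of the states of $a$, $b$ and $e$. Hence $e$ is new with probability at least $\frac12(2/K)^2\beta^2$. The new edges form a forest on the open vertices, so their expected number is at most $2n/K$. It follows that $|F|\le nK/\beta^2$, and the algorithm does not stop early.

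\emph{Settled pairs.} Consider an ideal execution, in which each call of \textsc{PathAverage} receives the true values of the pairs settled before it. Each recorded pair is heavy and regular in its layering. By Lemma~\ref{lem:average} and a union bound, all of the at most $n^2$ decisions in the ideal execution are right with probability at least $1-n^{-4}$. In that case, by induction, the actual execution coincides with the ideal one.

By Proposition~\ref{prop:info} and Lemma~\ref{lem:search} with $G'=G$, every pair that is unsettled at the end satisfies
\begin{equation}\label{eq:opt}
\opt_{K,\beta}(u,v)\le2\Phi^G_{2/K,\beta^2}(u,v)\le24\sigma\,\omega(u,v)+16\sigma/n\le64\sigma<\frac1{\log n}.
\end{equation}
This proves the second conclusion. In the sign mode, the argument applies to every fixed partition.

\emph{Unsettled pairs.} Let $\nu=\mathrm{Var}(I_{uv})=(k-1)/k^2\ge1/(2k)$. Suppose that $\omega>0$. The last run found no heavy pair, so $(u,v)$ is regular in the chosen layering. In the ideal execution, the error before the final projection onto $[0,1]$ is
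\[
(1-t)\Big(I_{uv}-\frac1k\Big)-t\,(Z-I_{uv}).
\]
By Lemma~\ref{lem:average}, the two terms are uncorrelated, and the mean squared error is at most
\[
(1-t)^2\nu+\frac{t^2}{k\omega}\le\nu\Big((1-t)^2+\frac{2t^2}{\omega}\Big)=\nu(1-t).
\]
The projection does not increase the error. So the ideal accuracy is at least $t$, and this is also true if $\omega=0$. Since $\omega\le2$ and $\sigma\le1/100$, inequality \eqref{eq:opt} gives
\[
t\ge\frac\omega4\ge\opt_{K,\beta}(u,v)-\frac1{2n}.
\]

Finally, the failure events above have total probability at most $2n^{-4}$, and the squared error is always at most $1$. They reduce the accuracy for any pair, settled or not, by at most $2n^{-4}/\nu\le1/(2n)$. This proves the first conclusion.
\end{proof}

\section{Clustering Instances with Any Number of Clusters}\label{sec:general}

It remains to construct a sampler for the general mode. Let $P$ be the graph on $V$ whose edges are the settled pairs, and let
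\[
\kappa=\lceil100k^2\log^3n\rceil .
\]
A graph is \emph{$\kappa$-connected} if it has more than $\kappa$ vertices and stays connected after the removal of any set of fewer than $\kappa$ vertices.

\subsection{Settling highly connected sets}

The following lemma is a variant of a result of Censor-Hillel, Ghaffari and Kuhn \cite{CGK14} on vertex sampling. We prove it by their method in Appendix~\ref{app:mono}.

\begin{lemma}\label{lem:mono}
Let $J$ be a fixed $\kappa$-connected graph on a subset of $V$. With probability at least $1-n^{-6}$, each cluster induces a connected subgraph of $J$.
\end{lemma}

Thus, if $P[U]$ is $\kappa$-connected, all pairs in $U$ can be settled. We declare two of its vertices to be in the same cluster exactly when they are joined in $P[U]$ by a path of pairs that have value $1$.

To find such sets we use a recursion that goes back to Mader \cite{Mad72}. The procedure \textsc{Split}$(U)$ outputs $U$ as a \emph{small piece} if $|U|\le2\kappa$. It outputs $U$ as a \emph{large piece} if $|U|>2\kappa$ and $P[U]$ is $\kappa$-connected. Otherwise it finds a vertex cut of size less than $\kappa$, and enlarges it to size exactly $\kappa-1$ while keeping both sides non-empty. This gives $U=U_1\cup U_2$ with $|U_1\cap U_2|=\kappa-1$, $|U_1|,|U_2|\ge\kappa$, and no edge between $U_1\setminus U_2$ and $U_2\setminus U_1$. It then recurses on $U_1$ and $U_2$.

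\begin{lemma}\label{lem:split}
For $U\neq\emptyset$, the procedure \textsc{Split}$(U)$ runs in polynomial time, and:
\begin{enumerate}
\item there are at most $|U|$ pieces, and the sizes of the large pieces sum to at most $2|U|$;
\item every edge and every $\kappa$-connected subgraph of $P[U]$ is contained in a piece;
\item two different pieces share fewer than $\kappa$ vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
This is clear if $|U|\le2\kappa$. Otherwise, the quantity $|U|-\kappa+1$ is at least $1$ for every set in the recursion, and it is additive under splitting. For a large piece it is at least half the size. This gives the first item. The running time follows, since minimum vertex cuts can be found in polynomial time. An edge or a $\kappa$-connected subgraph cannot meet both $U_1\setminus U_2$ and $U_2\setminus U_1$, which gives the second item. For the third, two pieces can meet only in the cut at which their branches separate.
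\end{proof}

\begin{algorithm}[H]
\caption{\textsc{Complete}$(P)$: turn the large pieces into cliques}
\begin{algorithmic}[1]
\WHILE{\textsc{Split}$(V)$ has a large piece $U$ that is not a clique of $P$}
\STATE Record $P[U]$, and declare all pairs in $U$ settled
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{The structure of the settled pairs}

After \textsc{Complete}, the large pieces of \textsc{Split}$(V)$ are cliques of $P$. We call them \emph{blocks}. A vertex can still lie in many blocks and have many other neighbors. The next lemma shows that short lists nevertheless account for all settled pairs.

\begin{lemma}\label{lem:lists}
After \textsc{Complete}, one can compute in polynomial time, for each vertex $v$, a set $\mathcal Q(v)$ of at most $4$ blocks containing $v$ and a set $A(v)$ of at most $16\kappa^2$ neighbors of $v$ in $P$, such that every settled pair $(u,v)$ satisfies
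\[
u\in A(v),\quad\text{or}\quad v\in A(u),\quad\text{or}\quad \mathcal Q(u)\cap\mathcal Q(v)\ne\emptyset .
\]
\end{lemma}

\begin{proof}
We remove the vertices one at a time. Let $U$ be the set of remaining vertices, and run \textsc{Split}$(U)$. By Lemma~\ref{lem:split}, a vertex of $U$ lies on average in at most $2$ large pieces and at most $2\kappa$ small pieces. By Markov's inequality, some $v\in U$ lies in at most $4$ large pieces and at most $4\kappa$ small pieces. We remove this vertex next. Let $\mathcal Q(v)$ consist of the blocks $Q\ni v$ with $|Q\cap U|>2\kappa$.

Each large piece of $U$ is $\kappa$-connected and has more than $2\kappa$ vertices, so it lies in a block. If $Q\in\mathcal Q(v)$, then the clique $Q\cap U$ lies in a large piece of $U$ that contains $v$. The block containing this piece shares more than $2\kappa$ vertices with $Q$, and hence equals $Q$. Different blocks of $\mathcal Q(v)$ thus give different pieces, and $|\mathcal Q(v)|\le4$.

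Once the whole order is known, define $A(v)$ as follows. It contains the neighbors of $v$ that shared a small piece with $v$ when $v$ was removed. It also contains, for each $Q\in\mathcal Q(v)$, the $2\kappa$ vertices of $Q$ that are removed last. Then $|A(v)|\le8\kappa^2+8\kappa\le16\kappa^2$.

Let $(u,v)$ be settled, with $v$ removed first. At that time, $u$ and $v$ lay in a common piece. If this piece was small, then $u\in A(v)$. Otherwise it lay in a block $Q\in\mathcal Q(v)$. If $u$ is among the last $2\kappa$ vertices of $Q$, then again $u\in A(v)$. If it is not, then more than $2\kappa$ vertices of $Q$ remain just before $u$ is removed, and so $Q\in\mathcal Q(u)$.
\end{proof}

\subsection{Summing over admissible paths}

We exclude chords in two stages. The layering itself excludes those that come from a common block, at a polylogarithmic cost per vertex. For those that come from the sets $A(v)$, we use random separation \cite{CCC06}. One round of it would lose a factor $\mathrm{poly}(k)$ per vertex. We avoid this loss by averaging over many rounds, as in approximate counting in degenerate graphs \cite{BR21}.

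\begin{lemma}\label{lem:sampler}
Let $\sigma=1/(100k^\eps\log n)$. After \textsc{Complete}, the general mode has a sampler of rate $\theta=\log^{-15}n$. All its operations take time $N^{O(1/\eps)}$.
\end{lemma}

\begin{proof}
\emph{The layering.} If $\ell=1$, put $a$ at level $0$ and $b$ at level $1$, and give no other vertex a level. If $\ell\ge2$, draw independent uniform values $f(v),\pi(Q)\in\{0,\dots,\ell\}$ for all vertices $v$ and blocks $Q$. The vertex $v$ keeps the level $f(v)$ if $f(v)\in\{\pi(Q),\pi(Q)+1\}$ for all $Q\in\mathcal Q(v)$. Otherwise it has no level. In both cases, vertices $u,v$ that have levels satisfy
\begin{equation}\label{eq:block}
\mathcal Q(u)\cap\mathcal Q(v)\ne\emptyset\quad\Longrightarrow\quad|f(u)-f(v)|\le1 .
\end{equation}

Consider an admissible path $v_0,\dots,v_\ell$ with $\ell\ge2$. The sets $\mathcal Q(v_i)$ contain at most $4(\ell+1)$ blocks in total. Each of these is a clique of $P$, so it meets the path in one vertex or in two consecutive vertices. The path is ascending if $f(v_i)=i$ for all $i$ and, for each of these blocks $Q$, the value $\pi(Q)$ is the smallest $i$ with $v_i\in Q$. Since $\ell+1\le3(\ell-1)$ and $\ell+1\le\log n$, this has probability at least
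\[
(\ell+1)^{-5(\ell+1)}\ge\theta^{\ell-1}.
\]

\emph{The weights.} Let $r=1/(160\kappa^2\log n)$. Select each vertex that has a level independently with probability $r$. Let $R$ be the set of selected vertices $v$ for which no selected $u\in A(v)$ has $|f(u)-f(v)|>1$. By Lemma~\ref{lem:lists} and \eqref{eq:block}, the levels of any settled pair inside $R$ differ by at most one. Hence every ascending path inside $R$ is admissible.

Conversely, let $\gamma$ be an admissible ascending path with $h$ vertices. If $v$ and $u\in A(v)$ both lie on $\gamma$, then they are consecutive. So $\gamma$ lies inside $R$ provided that its vertices are selected and no other vertex of $\bigcup_{v\in\gamma}A(v)$ is selected. Therefore
\[
0.9\,r^{h}\le r^{h}(1-16\kappa^2hr)\le\Pr[\gamma\text{ lies inside }R]\le r^{h}.
\]
Draw $M=\lceil Nr^{-L-1}\rceil$ independent copies $R_1,\dots,R_M$, and put
\[
\tw(\gamma)=w(\gamma)\cdot\frac{|\{i:\gamma\text{ lies inside }R_i\}|}{Mr^{h}} .
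\]
The last factor depends only on the vertex sequence of $\gamma$, and there are at most $n^{L+2}=e^{O(\log^2n)}$ such sequences. By Theorem~\ref{thm:chernoff} and a union bound, all these factors lie in $[\frac12,2]$ with probability $1-e^{-\Omega(N)}$.

\emph{The running time.} All ascending paths between two given vertices have the same number of vertices. Up to a factor that depends only on this number, $w(\gamma)$ and $w(\gamma)X_\gamma$ are products of edge values. Their sums over all ascending paths inside $R_i$ are thus entries of matrix products, and these sums include only admissible paths. Summing over $i$ gives $\tW$ and \textsc{PathAverage} in time $M\cdot N^{O(1)}$.

Finally, $\sigma^{-L-1}\le n^2\sigma^{-4}=n^{O(1)}$, because $k\le n$. We have $1/\theta\le\sigma^{-15}$ and $1/r=(k\log n)^{O(1)}\le\sigma^{-O(1/\eps)}$. Hence $\theta^{-L}=n^{O(1)}$ and $M=N^{O(1/\eps)}$.
\end{proof}

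\subsection{The final algorithm}

We run Algorithm~\ref{alg:main} in the general mode with the sampler of Lemma~\ref{lem:sampler}, and we call \textsc{Complete} before every run of \textsc{Search}. During decoding, the records of both kinds are processed in the order in which they were made. The newly settled pairs of a recorded graph $P[U]$ are decoded by the rule stated after Lemma~\ref{lem:mono}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
With $\sigma$ and $\theta$ as in Lemma~\ref{lem:sampler}, we have $\Lambda=2B/(\theta\sigma)$. Hence
\[
\frac2K\le\frac{2}{k\Lambda}=\theta\sigma q,\qquad \beta^2=\frac{\delta^2}{k\Lambda}\le\sigma p,
\]
so \eqref{eq:param} holds. Each record of either kind settles at least one new pair. There are therefore at most $n^2$ records and at most $n^2+|E|$ runs of \textsc{Search}. By Lemmas~\ref{lem:split}--\ref{lem:sampler}, the running time is $N^{O(1/\eps)}$.

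Like \textsc{Search}, the procedure \textsc{Complete} depends only on which pairs are settled, and not on their values. So every recorded graph is independent of the labels. By Lemma~\ref{lem:mono}, in the ideal execution it is decoded wrongly with probability at most $n^{-6}$. This is the same bound that Lemma~\ref{lem:average} gives for a recorded pair.

The turn of each edge of $F$ still ends with a run of \textsc{Search} that returns \textbf{None} on the current working graph. Apart from this fact and the error bound for each record, the proof in Section~\ref{sec:two} used only Lemmas~\ref{lem:average} and~\ref{lem:search}, Proposition~\ref{prop:info} and $k\le n$. These all hold in the general mode. That proof therefore gives the bound $nK/\beta^2$ on the number of queries and both conclusions.
\end{proof}

\appendix
\begin{center}\huge\bf Appendix\end{center}

\section{Preliminaries}

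Our proofs rely on the following two known results.

\begin{theorem}[Chernoff bound]\label{thm:chernoff}
If $X$ is a sum of independent $\{0,1\}$-valued variables and $0<\lambda\le1$, then
\[
\Pr\big[|X-\E X|\ge\lambda\,\E X\big]\le2e^{-\lambda^2\E X/3}.
\]
\end{theorem}

\begin{theorem}[Theorem 3.6 in the arXiv version of \cite{AB20}]\label{thm:AB}
Let the vertices of a finite graph carry independent uniform signs $s_v$. For each edge $e=ab$, let $Y_e=s_as_b\eta_e$, where the $\eta_e\in\{\pm1\}$ are independent with means $\beta_e$. Then $\E\big[\E[s_us_v\mid Y]^2\big]$ is at most the probability that $u$ and $v$ are connected when each edge $e$ is kept independently with probability $\beta_e^2$.
\end{theorem}

Theorem~\ref{thm:AB} also covers multigraphs: subdivide each edge, and give one of its two halves the mean $1$.

\section{Deferred Proofs}

\subsection{Proof of Proposition \ref{prop:info}}\label{app:info}

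\begin{proof}
Consider the model with $K$ clusters and bias $\beta$. Let $\pi=\E[I_{uv}\mid Y]$ and $M=(K\pi-1)/(K-1)$. Then
\[
\opt_{K,\beta}(u,v)=\frac{\mathrm{Var}(\pi)}{(K-1)/K^2}=(K-1)\,\E[M^2].
\]
For each vertex $y$, put $s_y=\mathbf 1[x_y=1]-\mathbf 1[x_y=2]$, and let $S=\{y:s_y\neq0\}$. The posterior is invariant under permutations of the $K$ labels. Hence
\[
\Pr[u\in S\mid Y]=\frac2K,\qquad \E[s_us_v\mid Y]=\frac{2\pi}{K}-\frac{2(1-\pi)}{K(K-1)}=\frac2K\,M .
\]

Let $g$ consist of the set $S$ and all labels outside $S$, and let $\xi=\E[s_us_v\mid Y,g]$. Note that $\xi=0$ unless $u,v\in S$. Given $g$, the signs on $S$ are independent and uniform, and the answers on edges not contained in $S$ are independent of them. The answers inside $S$ follow the model of Theorem~\ref{thm:AB} on $G[S]$. Each vertex lies in $S$ independently with probability $2/K$, so that theorem gives
\[
\E[\xi^2]\le(2/K)^2\,\Phi,\qquad\text{where }\Phi=\Phi^G_{2/K,\beta^2}(u,v).
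\]
By the Cauchy--Schwarz inequality,
\[
\frac2K\,\E[M^2]=\E[Ms_us_v]=\E\big[M\,\mathbf 1[u\in S]\,\xi\big]\le\sqrt{\frac2K\,\E[M^2]}\cdot\frac2K\sqrt\Phi .
\]
Thus $\E[M^2]\le2\Phi/K$, and so $\opt_{K,\beta}(u,v)\le2\Phi$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mono}}\label{app:mono}

\begin{proof}
Fix a label, and let $t=\lceil\log_2n\rceil$. The set of vertices of $J$ with this label is distributed as a union $S_0\cup\dots\cup S_t$ of independent random sets, each containing every vertex independently with probability $r$, where $1-(1-r)^{t+1}=1/k$. We have $r\ge1/(k(t+1))\ge1/(2k\log n)$, and so $r^2\kappa/2\ge12\log n$.

All degrees in $J$ are at least $\kappa$. So, except with probability $n(1-r)^\kappa\le n^{-11}$, every vertex has a neighbor in $S_0$. Assume this from now on.

Let $U=S_0\cup\dots\cup S_{i-1}$, and suppose that $J[U]$ is disconnected. Let $C$ be one of its components. A \emph{connector} is a set of one or two vertices outside $U$ that forms the interior of a path from $C$ to $U\setminus C$. We claim that there are at least $\kappa/2$ disjoint connectors.

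If not, a maximal family of disjoint connectors covers fewer than $\kappa$ vertices. Some path from $C$ to $U\setminus C$ then avoids all these vertices. Let $z$ be the first vertex on this path that has a neighbor in $U\setminus C$. Then $z\notin U$. Its predecessor $y$ has no neighbor in $U\setminus C$, so it has a neighbor in $C$. Now $\{y,z\}\setminus C$ is a further connector, which contradicts maximality.

By the claim, $S_i$ contains a connector for $C$ except with probability $(1-r^2)^{\kappa/2}\le n^{-12}$. Suppose that this happens for every component. Every vertex of $S_i$ has a neighbor in $U$, so adding $S_i$ at least halves the number of components. After $t$ rounds only one component remains. Summing over labels, rounds and components, the failure probability is at most $k(t+1)n^{-11}\le n^{-6}$.
\end{proof}

\end{document}
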